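# How Much Does an Optimal Inventory Policy Reveal? Sharp Reconstruction Limits for the Feature-based Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhou and Wang make the feature-based newsvendor private by smoothing its piecewise linear cost and then adding noise. We ask what the policy reveals before any noise is added. An adversary who knows all records but one recovers that record exactly from the smoothed policy, at every bandwidth. We prove that the same adversary learns little from the unsmoothed linear programming policy, and we determine exactly how little. Suppose there are $n$ known records with Gaussian features of dimension $p\to\infty$, and $p^{5/3}=o(n)$. Let $\tau$ be the critical ratio, and let $\psi=\tau$ if the target record is a stock-out and $\psi=\tau-1$ otherwise. To first order, the policy reveals $\frac32(\kappa|\psi|p)^{2/3}$ nats about the target's features, where $\kappa\approx1.806$ is an explicit constant. The best possible reconstruction has squared correlation $(\kappa^2\psi^2/p)^{1/3}$ with the truth. For tests of a shift in the target's features, the trade-off function converges to that of a Gaussian mechanism, although the release is deterministic.

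**Keywords:** newsvendor; data reconstruction; convolution smoothing; quantile regression; Gaussian differential privacy.

## 1. Introduction

A firm that fits an ordering rule to its records often has to share the rule with stores, suppliers or software vendors. The records may describe patients or customers. In the feature-based newsvendor problem, the standard rule is the linear policy of Ban and Rudin (2019), which minimizes the empirical cost by linear programming (LP). Zhao, Zhou and Wang (2024) build a private replacement in two steps. They remove the kink of the cost by convolution smoothing, and then run gradient descent with Gaussian noise.

In that construction, smoothing is a computational device and the noise provides the privacy. This leaves a basic question: what did the original policy reveal about a record, and does smoothing change it?

We study this question for an adversary who knows every record except one. The smoothed policy satisfies a gradient equation, which can be solved for the missing record. The LP policy satisfies only a subgradient inclusion, which places the missing features in a polytope. The protection offered by the kink depends on the size and position of this polytope.

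Counting LP bases does not settle the matter. It bounds the information revealed by $p\log(en/p)$ nats, which is more than an accurate reconstruction needs.

### 1.1 Contributions

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. With $\psi$ as in the abstract, set
$$
\kappa=\int_{-\infty}^\infty\frac{\phi(t)^2}{\Phi(t)\{1-\Phi(t)\}}\,dt\approx1.806,\qquad J_*=(\kappa|\psi|p)^{2/3},\qquad R_*^2=\frac{J_*}{p}. \tag{1}
$$

#### 1.1.1 The exact amount of information revealed.

The LP policy confines the target's features to a set of prior probability $\exp\{-(\frac32+o_P(1))J_*\}$. No attack can confine them to a substantially smaller set (Theorem 1). The answer depends on neither the sample size nor the demand distribution.

#### 1.1.2 An optimal attack and a matching impossibility result.

The Gaussian centroid of the polytope has squared correlation $(1+o_P(1))R_*^2$ with the target's features, and no attack does better (Theorem 2). Smoothing therefore raises the recoverable fraction of a record from order $p^{-1/3}$ to one.

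#### 1.1.3 A Gaussian trade-off function without added noise.

Suppose the adversary tests whether the target comes from a subpopulation with shifted features. The LP policy is then asymptotically as informative as a copy of the standardized features observed in Gaussian noise of variance $R_*^{-2}\asymp p^{1/3}$ (Theorem 3).

### 1.2 Notation and Organization

We write $k=p-1$, $\gamma$ for the standard Gaussian measure on $\mathbb R^k$, and $\mathcal H$ for differential entropy. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ do not depend on $(n,p)$, and $a_n\sim b_n$ means $a_n/b_n\to1$.

Section 2 discusses earlier work, and Section 3 states the model. Section 4 describes the attacks. Section 5 gives the theorems and the proof strategy, and Section 6 concludes. The remaining proofs are in the appendices.

## 2. Related Review

*Data-driven newsvendor and smoothing.* The LP policy is a regression quantile (Koenker and Bassett 1978). Convolution smoothing is analyzed by Fernandes et al. (2021) and He et al. (2023), and is combined with noise by Zhao et al. (2024). These papers treat the smoothed policy as a convenient substitute for the exact one. They do not compare what the two disclose.

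*Reconstruction attacks.* The closest work is Balle et al. (2022), whose informed adversary we adopt. They recover a record exactly from a generalized linear model with an intercept, and Proposition 1 below is their argument. The attacks of Kasiviswanathan et al. (2013) on $M$-estimators also use differentiability.

Limits on reconstruction from differentially private releases are studied by Balle et al. (2022), Hayes et al. (2023) and Cairney-Leeming et al. (2026). Refael et al. (2025) show that the optimality conditions of a neural network can fit many training sets. The idea that randomness in the data can replace added noise appears in Bhaskar et al. (2011). We know of no earlier sharp limit on reconstruction from an exact nonsmooth minimizer.

*Bayesian linear models.* Our problem reduces to a linear model with a square Gaussian design and a uniform prior. Tanaka (2002) predicted a formula for the mutual information in Gaussian-design linear models. It was proved by Reeves and Pfister (2019) and Barbier et al. (2020), and a formal extrapolation of it gives our constants. Those theorems fix the signal-to-noise ratio and have error $o(p)$. Here the ratio grows like $p$ and the quantity sought has order $p^{2/3}$, so a separate proof is needed.

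We borrow two ideas from that literature. One is the cavity method, which deletes one variable at a time. The other is the use of a Gaussian side channel to prove concentration (see Barbier and Macris 2019). Lemma 1 is a one-step version of calculations from stochastic localization (Eldan 2013). Lemma 4 uses the exact density of a regression quantile, due to Koenker and Bassett (1978) and combined with local limit theory by Portnoy (2012).

## 3. Problem Formulation

### 3.1 The Exact and Smoothed Policies

The firm has i.i.d. records $(d_i,x_i)$, $i=0,\dots,n$. Here $d_i$ is demand and $x_i\in\mathbb R^p$ has first coordinate one. With unit holding cost $h$ and unit lost-sales cost $b$, put $\tau=b/(b+h)$ and $\rho_\tau(u)=u(\tau-\mathbb 1\{u<0\})$. The two policies are
$$
\hat\beta=\arg\min_\beta\sum_{i=0}^n\rho_\tau(d_i-x_i^\top\beta),\qquad
\hat\beta_\varpi=\arg\min_\beta\sum_{i=0}^n(\rho_\tau*K_\varpi)(d_i-x_i^\top\beta),
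$$
where $K_\varpi(u)=K(u/\varpi)/\varpi$ and $\varpi>0$. The kernel $K$ is a symmetric, bounded, everywhere positive density with a finite first moment, such as the Gaussian kernel. Its distribution function is $\bar K$.

### 3.2 Assumptions

**Condition 1 (Features).** The last $k$ coordinates of $x$ are nondegenerate Gaussian. We write $z\sim\gamma$ for their standardized version.

**Condition 2 (Demand).** We have $d=x^\top\beta^*+\varepsilon$ with $\varepsilon$ independent of $x$. The noise has a fixed Lipschitz density $f$, with $f(0)>0$ and $P(\varepsilon\le0)=\tau$.

**Condition 3 (Dimension).** The ratio $\tau\in(0,1)$ is fixed, $p\to\infty$, and $p^{5/3}=o(n)$.

Conditions 1 and 2 cover the three simulation models of Zhao et al. (2024). By equivariance, we take $x=(1,z)$ and $\beta^*=0$ throughout, so that $d_i=\varepsilon_i$.

### 3.3 The Informed Adversary

The target is record $0$. The adversary knows the population law, the other records $\mathcal D=\{(d_i,x_i)\}_{i=1}^n$, and the released policy. We also give the adversary
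$$\psi=\tau-\mathbb 1\{\varepsilon_0<0\},$$
which says whether the target's demand exceeded the clairvoyant order. All probabilities are conditional on $\psi$. An *attack* is any measurable, possibly randomized, function of this information.

## 4. Reconstruction Attacks on the Newsvendor Policy

### 4.1 The Smoothed Policy

**Proposition 1** (after Balle et al. 2022). *Let*
$$G=\sum_{i=1}^n\Big\{\tau-\bar K\Big(\frac{x_i^\top\hat\beta_\varpi-d_i}{\varpi}\Big)\Big\}x_i .$$
*Under Conditions 1 and 2 with $n\ge p$, almost surely*
$$x_0=G/G_1,\qquad d_0=x_0^\top\hat\beta_\varpi-\varpi\bar K^{-1}(\tau+G_1).$$

*Proof.* The first-order condition reads $G=\{\bar K((x_0^\top\hat\beta_\varpi-d_0)/\varpi)-\tau\}x_0$. This gives both formulas when $G_1\ne0$. If $G_1=0$, then $G=0$, so $\hat\beta_\varpi$ is the minimizer for $\mathcal D$ alone. Then $d_0$ equals a fixed function of $(\mathcal D,x_0)$, which has probability zero. ∎

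### 4.2 The Exact Policy

For $B\subset\{1,\dots,n\}$ with $|B|=p$, let $X_B$ have rows $x_i^\top$, $i\in B$. Let $\beta_B$ interpolate these $p$ records. Define
$$W_B=\sum_{1\le i\le n,\ i\notin B}(\tau-\mathbb 1\{d_i<x_i^\top\beta_B\})x_i$$
and the *cell*
$$
\mathcal C_B=\Big\{z\in\mathbb R^k:\ \psi\,(1,z)+W_B+\sum_{i\in B}(\tau-U_i)x_i=0\ \text{ for some }U\in[0,1]^B\Big\}. \tag{2}
$$
This convex polytope consists of the target features for which $\beta_B$ is optimal, provided the target's residual has the sign of $\psi$.

> **Algorithm 1 (Centroid attack).** *Input:* $\mathcal D$, $\hat\beta$, $\psi$.
>
> 1. Let $B$ be the set of known records with zero residual. If $|B|\neq p$ or $\gamma(\mathcal C_B)=0$, return an arbitrary vector.
> 2. Return the mean of $\gamma$ conditioned on $\mathcal C_B$.

The mean can be approximated by log-concave sampling (Lovász and Vempala 2007). An average of $p$ independent draws has error $O_P(1)$, which suffices for Theorem 2.

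**Proposition 2.** *Under Conditions 1–3, distinct cells almost surely overlap in null sets. With probability tending to one, $z_0$ lies in a cell $\mathcal C=\mathcal C_B$ and $\hat\beta=\beta_B$. Moreover, $\|\beta_B\|=O_P(\sqrt{p/n})$.*

*Proof.* The parallelepiped $-W_B-X_B^\top[\tau-1,\tau]^p$ is the subdifferential at $\beta_B$ of the cost on $\mathcal D$. Subdifferentials at distinct points have disjoint interiors. The cells are rescaled sections of these parallelepipeds by the hyperplane $\{y_1=\psi\}$. This hyperplane contains no facet, because every edge $x_i$ has first coordinate one. The first claim follows.

Almost surely, $\hat\beta$ is unique and interpolates exactly $p$ records. This follows from Theorem 3.3 of Koenker and Bassett (1978), since for each basis and sign pattern the dual variables have continuous laws.

For sub-Gaussian features, a Lipschitz noise density positive at zero, and $p=o(n)$, Pan and Zhou (2021) prove $\|\hat\beta\|=O_P(\sqrt{p/n})$. Hence $(n+1)^{-1}\sum_i(x_i^\top\hat\beta)^2\to0$ in probability. Exchangeability, applied before conditioning on $\psi$, gives $x_0^\top\hat\beta=o_P(1)$.

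Thus $|\varepsilon_0|>|x_0^\top\hat\beta|$ with probability tending to one. On this event the target is not interpolated, and the optimality condition is (2). ∎

Call $(\mathcal D,\mathcal C)$ the *cell view*, with a dummy value if $z_0$ lies in no cell. By Proposition 2, it can replace the actual view in every statement that holds in probability. Given the cell view, $z_0$ has law $\gamma(\cdot\mid\mathcal C)$. We write $m$ for the mean of this law.

## 5. Theoretical Performance

Conditions 1–3 are in force for the three theorems.

### 5.1 Information Revealed by the Policy

**Theorem 1.** *We have*
$$-\log\gamma(\mathcal C)=\big(\tfrac32+o_P(1)\big)J_* .$$
*Moreover, fix $\epsilon>0$. If an attack on $\hat\beta$ outputs a set $\mathcal G$ with $\gamma(\mathcal G)\le\exp\{-(\frac32+\epsilon)J_*\}$, then $P(z_0\in\mathcal G)\to0$.*

A stock-out record therefore reveals $(b/h)^{2/3}$ times as much as any other record, to first order.

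### 5.2 Optimal Reconstruction

**Theorem 2.** *We have $\|m\|^2=(1+o_P(1))J_*$. Every attack on $\hat\beta$ with output $\hat z\neq0$ satisfies*
$$
\frac{(\hat z^\top z_0)^2}{\|\hat z\|^2\|z_0\|^2}\le(1+o_P(1))\Big(\frac{\kappa^2\psi^2}{p}\Big)^{1/3},
$$
*and Algorithm 1 attains equality.*

**Remark 1.** For $b=h$, the limit is $0.93\,p^{-1/3}$. For $b=4h$, it is $1.28\,p^{-1/3}$ for a stock-out and $0.51\,p^{-1/3}$ otherwise. The smoothed policy gives one, and blind guessing gives order $1/p$.

### 5.3 Trade-off Function

The trade-off function of two laws gives the least type II error at each level $\alpha$ of type I error. Gaussian differential privacy (Dong et al. 2022) is defined through $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$.

**Theorem 3.** *Let $u\in\mathbb R^k$ be deterministic with $R_*\|u\|\to\mu\in(0,\infty)$. Consider*
$$H_0:z_0\sim N(0,I)\qquad\text{versus}\qquad H_1:z_0\sim N(u,I),$$
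*with the rest of the model unchanged. The trade-off function between the two laws of $(\mathcal D,\hat\beta)$ converges uniformly to $G_\mu$.*

For $\hat\beta_\varpi$, the trade-off function is exactly $G_{\|u\|}$, by Proposition 1. Smoothing thus reduces the smallest detectable shift from order $p^{1/6}$ to order one.

**Remark 2.** These theorems do not say that $\hat\beta$ is differentially private. An adversary with a complete candidate record can check it by solving the LP again. The protection comes from the adversary's uncertainty about many features. Nor do the theorems conflict with Zhao et al. (2024), whose guarantee concerns the noisy output.

### 5.4 Proof Strategy and Key Intermediate Results

The adversary does not see the dual variables $U_i$ in (2). They behave like independent uniform variables, and $\sum_iU_ix_i$ masks the target. This suggests the following model.

Fix $L>0$. Let $Z$ be a $k\times k$ standard Gaussian matrix, $U$ uniform on $[0,L]^k$, and $g\sim\gamma$, all independent. Put
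$$
Y=Z^\top U+g,\qquad \mathcal I(Z)=-\log\gamma\big(Y-Z^\top[0,L]^k\big). \tag{3}
$$
Here $g$ plays the role of the target. Given $(Y,Z)$, its law is $\gamma$ conditioned on the parallelepiped in (3). Define
$$J_L=E\big\|E[g\mid Y,Z]\big\|^2,\qquad H_L=E\,\mathcal I(Z).$$

**Proposition 3.** *For fixed $L$, as $k\to\infty$, we have $J_L\sim(\kappa k/L)^{2/3}$ and $H_L\sim\frac32(\kappa k/L)^{2/3}$.*

The proof expresses $J_L$ exactly as $k/L$ times the mean width of a log-concave density along a random line. That section is nearly Gaussian with variance $1/J_L$. This gives the equation $J_L\sim\kappa k/(L\sqrt{J_L})$.

To return to the newsvendor, fix $\eta\in[0,1)$. Using auxiliary randomness, split $z_0=z'+z''$ into independent parts with laws $N(0,\eta I)$ and $N(0,(1-\eta)I)$. Put
$$\mathcal I_\eta=-\log\gamma\big((\mathcal C-z')/\sqrt{1-\eta}\big).$$
This is the information gained by an adversary who already knows $z'$.

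**Proposition 4.** *Under Conditions 1–3, $\mathcal I_\eta=(\frac32+o_P(1))(1-\eta)^{1/3}J_*$ for each fixed $\eta\in[0,1)$.*

Theorem 1 follows from the case $\eta=0$. The slope in $\eta$ determines $\|m\|^2$, which yields Theorems 2 and 3.

## 6. Concluding Remarks and Discussions

The kink of the newsvendor cost hides all but a vanishing fraction of a high-dimensional record, and any amount of smoothing removes this protection. A firm that adopts a smoothed solver for speed, without adding noise, can therefore disclose far more than it did before.

The results are asymptotic, and we have not assessed their accuracy at small $p$. The condition $p^{5/3}=o(n)$ comes from the comparison with model (3), and we do not know whether $p=o(n)$ suffices. Non-Gaussian features, heteroscedastic demand, and adversaries who know some target features exactly are not covered.

## Appendix A. Technical Lemmas

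We use the following known facts.

**(F1)** Marginals and convolutions of log-concave functions are log-concave (Prékopa 1973). A law with a log-concave density relative to $N(u,\eta I)$ satisfies $\operatorname{Var}F\le\eta E\|\nabla F\|^2$ (Brascamp and Lieb 1976). In particular, its covariance is at most $\eta I$. Under such a law, centered 1-Lipschitz functions are sub-Gaussian with variance proxy $\eta$ (Ledoux 2001).

**(F2)** If $\xi$ has density $e^\iota$ relative to $N(0,\eta I)$, then
$$\frac{\|E\xi\|^2}{2\eta}\le E\,\iota(\xi)\le\frac\eta2E\|\nabla\iota(\xi)\|^2 .$$
The first inequality is the entropy variational formula with a linear test function. The second is the logarithmic Sobolev inequality (Gross 1975).

**(F3)** If $Y$ has a log-concave density $e^{-V}$ on $\mathbb R^k$, then $P(|V(Y)-\mathcal H(Y)|>t)\le2e^{-c\min(t^2/k,\,t)}$ (Fradelizi et al. 2016).

**(F4)** The $j$th smallest singular value of $Z$ satisfies $P(s_{(j)}\le\alpha j/\sqrt k)\le(C\alpha)^{j^2}$ (Szarek 1991). Summing over $j$, the expected number of singular values below $s$ is at most $Cs\sqrt k$. Hence $E\operatorname{tr}(ZZ^\top+tI)^{-1}\le C\sqrt{k/t}$ for all $t>0$.

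**(F5)** Let $Y$ be a bounded log-concave vector plus an independent $g\sim\gamma$, and let $e^{-V}$ be its density. Differentiation and (F1) give
$$\nabla V(Y)=E[g\mid Y],\qquad 0\preceq\nabla^2V(Y)=I-\operatorname{Cov}(g\mid Y)\preceq I .$$
We also use de Bruijn's identity in the form $\frac{d}{dt}\mathcal H(Y_t)=E[\dot Y_t^\top\nabla V_t(Y_t)]$. Here $Y_t$ depends linearly on $t$, is a bounded vector plus independent nondegenerate Gaussian noise, and has density $e^{-V_t}$.

The first lemma links information to the centroid.

**Lemma 1.** *Let $\mathcal C$ be convex with $\gamma(\mathcal C)>0$, and let $0<\eta\le1/4$. Split $z\sim\gamma$ as $z'+z''$ as in Section 5.4, and write $E_{\mathcal C}$ for expectation given $z\in\mathcal C$. Put*
$$m=E_{\mathcal C}z,\qquad\Delta=E_{\mathcal C}\|z\|^2-k,\qquad\iota=\log\frac{P(z\in\mathcal C\mid z')}{\gamma(\mathcal C)} .$$
*With $\bar J=(1+2\eta)\|m\|^2+2\eta|\Delta|$, we have*
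$$\|m\|^2\le\frac2\eta E_{\mathcal C}\,\iota\le\bar J,\qquad\operatorname{Var}_{\mathcal C}\iota\le\eta\bar J .$$

Next, let $\xi$ have a smooth, positive, log-concave density $\varrho=e^{-\varphi}$ on $\mathbb R$, with maximum $\bar\varrho$. Define its width by
$$
D_L(\varrho)=\int\varrho(t)\big\{E[\xi\mid t<\xi<t+L]-E[\xi\mid t-L<\xi<t]\big\}\,dt .
$$

**Lemma 2.**

(a) *Let $U$ be uniform on $[0,L]$ and independent of $\xi$. Let $s$ be minus the logarithmic derivative of the density of $\xi+U$. Then*
$$1-E[Us(\xi+U)]=E[\xi s(\xi+U)]=D_L(\varrho)/L .$$
*If $L=1$ and $\xi\sim N(0,\sigma^2)$, then $\mathcal H(U+\xi)\le\kappa\sigma$.*

(b) *We have $c\min(L,1/\bar\varrho)\le D_L(\varrho)\le C\min(L,1/\bar\varrho)$.*

(c) *If $P\{\varphi''(\xi)\ge J\}\ge1/2$, then $\bar\varrho\ge\sqrt J/8$.*

(d) *Along any sequence with $L$ fixed, $J\to\infty$ and $E|\varphi''(\xi)/J-1|\to0$, we have $\sqrt J\,D_L(\varrho)\to\kappa$.*

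**Lemma 3.** *Fix $L$. For all $t>0$,*
$$P(|\mathcal I(Z)-H_L|>t)\le Ce^{-c\min(t^2/k,\,t)} .$$
*Let $\tilde Z$ be obtained by subtracting one further independent standard Gaussian vector from every row of $Z$. For each fixed $\epsilon>0$ and large $k$,*
$$P(|\mathcal I(\tilde Z)-H_L|>\epsilon k^{2/3})\le e^{-c_\epsilon k^{1/3}} .$$

For the last lemma, suppose $z_0\in\mathcal C_B$ and relabel $B$ as $\{1,\dots,p\}$. Let $U_1,\dots,U_p$ solve (2) at $z=z_0$. The first coordinate of (2) gives
$$M:=\sum_{i=1}^pU_i\in(n+1)\tau+\mathbb Z .$$
Thus $U_1,\dots,U_k$ determine $U_p$ and $M$ almost surely. Let $P_0$ be the law under which $z_0,\dots,z_p\sim\gamma$ and $U_1,\dots,U_k\sim\mathrm{Unif}[0,1]$ are independent.

**Lemma 4.** *Fix $A_0\ge1$. For large $n$ and every event $\mathcal A$ determined by $(z_0,\dots,z_p,U_1,\dots,U_k)$ and independent auxiliary randomness,*
$$P\big(z_0\text{ lies in a cell},\ \|\beta_B\|\le A_0\sqrt{p/n},\ \mathcal A\big)\le e^{C(p^2/n+\log p)}P_0(\mathcal A)^{1/2},$$
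*where $C$ may depend on $A_0$.*

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 1

The first claim is Proposition 4 with $\eta=0$. Given the cell view and the attack's randomness, the probability that $z_0\in\mathcal G$ is at most $\gamma(\mathcal G)/\gamma(\mathcal C)$. This ratio tends to zero in probability. ∎

### B.2 Proof of Theorem 2

Apply Lemma 1 conditionally on the cell view. Then $\Delta=O_P(\sqrt p)$, since it is a conditional expectation of $\|z_0\|^2-k$. By Proposition 4,
$$\iota=\mathcal I_0-\mathcal I_\eta=\tfrac32\{1-(1-\eta)^{1/3}\}J_*+o_P(J_*).$$

The variance bound in Lemma 1 gives $\iota-E_{\mathcal C}\iota=O_P(\|m\|+p^{1/4})$. Together with $\|m\|^2\le(2/\eta)E_{\mathcal C}\iota$, this shows $\|m\|^2=O_P(J_*)$. Hence $E_{\mathcal C}\iota=\iota+o_P(J_*)$, and
$$
\|m\|^2-o_P(J_*)\le\frac{3\{1-(1-\eta)^{1/3}\}}{\eta}J_*\le(1+2\eta)\|m\|^2+o_P(J_*).
$$
Letting $\eta\downarrow0$ proves $\|m\|^2/J_*\to1$ in probability.

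By (F1), any unit vector $v$ computed from the cell view satisfies $v^\top z_0=v^\top m+O_P(1)$. Also $|v^\top m|\le\|m\|$, with equality for $v=m/\|m\|$. Since $\|z_0\|^2/p\to1$ in probability, the theorem follows. ∎

### B.3 Proof of Theorem 3

The likelihood ratio of the cell view is
$$\frac{\gamma(\mathcal C-u)}{\gamma(\mathcal C)}=e^{u^\top m}\,\Theta(u),\qquad\Theta(u)=E_{\mathcal C}\,e^{u^\top(z-m)-\|u\|^2/2}.$$
Under $H_0$, the law of $\mathcal C$ is rotation invariant. We may therefore replace $u$ by $\|u\|\zeta/\|\zeta\|$, with $\zeta\sim\gamma$ independent. Theorem 2 then shows that $u^\top m$ converges in law to $N(0,\mu^2)$.

Fix $s>0$ and let $\delta=s^2/J_*$. For $j=1,2$, let $Q_j$ be a sum of $j$ independent copies of $z-m$ under $\gamma(\cdot\mid\mathcal C)$. A Gaussian integral gives
$$E_\zeta\,\Theta(\sqrt\delta\,\zeta)^j=(1+j\delta)^{-k/2}\,E\exp\Big\{\frac{\delta\|Q_j\|^2}{2(1+j\delta)}\Big\}.$$
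We have $E\|Q_j\|^2=j(k+\Delta-\|m\|^2)\le jk$. By (F1), the centered variable $\|Q_j\|^2-E\|Q_j\|^2$ has sub-exponential norm $O(\sqrt k)$. Since $k\delta^2\to0$,
$$\log E_\zeta\,\Theta(\sqrt\delta\,\zeta)^j=\tfrac12j\delta(\Delta-\|m\|^2)+o(1)\ \longrightarrow\ -js^2/2$$
in probability. The cases $j=1,2$ together give $\Theta(\sqrt\delta\,\zeta)\to e^{-s^2/2}$ in probability.

By (F1), $\log\Theta$ is concave, and its gradient vanishes at zero. So $\Theta$ is nonincreasing along rays. Since $\sqrt\delta\|\zeta\|/\|u\|\to s/\mu$, taking $s$ just above and just below $\mu$ yields $\Theta(u)\to e^{-\mu^2/2}$.

The log-likelihood ratio thus converges under $H_0$ to $N(-\mu^2/2,\mu^2)$. By the Neyman–Pearson lemma, the trade-off function of the cell view converges to $G_\mu$. The convergence is uniform by monotonicity. By Le Cam's first lemma, the two laws of the cell view are contiguous.

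It remains to show that $\hat\beta=\beta_B$ with probability tending to one under $H_1$. This equality holds whenever $|\varepsilon_0|>|x_0^\top\beta_B|$. The law $N(u,I)$ conditioned on $\mathcal C$ has covariance at most $I$. That covariance is the derivative of its mean in $u$, so the mean lies within $\|u\|$ of $m$. Hence
$$E_{H_1}\big[\,|x_0^\top\beta_B|\ \big|\ \mathcal D,\mathcal C\big]\le(2+\|m\|+\|u\|)\|\beta_B\| .$$
Under $H_0$, the right side is $O_P(p^{1/3}\sqrt{p/n})=o_P(1)$. By contiguity, it is also $o_P(1)$ under $H_1$. ∎

## Appendix C. Proof of Propositions

### C.1 Proof of Proposition 3

Write $J=J_L$ and $S=E[g\mid Y,Z]$. Let $z$ be the last row of $Z$, and let $Y^-=Y-U_kz$. Given the other rows, $Y^-$ has a density $e^{-V^-}$. Put
$$S^-=\nabla V^-(Y^-),\qquad \mathsf H=\nabla^2V^-(Y^-).$$
The vector $z$ is independent of $(S^-,\mathsf H)$. Since $S^-=E[g\mid Y,U_k,Z]$, we have $S=E[S^-\mid Y,Z]$.

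**Step 1: deleting a row changes little.** Given $(Y,Z)$, the variable $U_k$ has density $\pi\propto e^{-v}$ on $[0,L]$, where $v(t)=V^-(Y-tz)$. Because $0\preceq\nabla^2V^-\preceq I$,
$$\|\nabla V^-(Y-tz)-\nabla V^-(Y-t'z)\|^2\le\{v'(t)-v'(t')\}(t-t').$$
Average over independent $t,t'\sim\pi$ and integrate by parts. This gives
$$E\big[\|S^--S\|^2\mid Y,Z\big]\le\operatorname{Cov}_\pi(t,v'(t))=1-\big[(t-E_\pi t)\pi(t)\big]_0^L\le1. \tag{4}$$
In particular, $J\le E\|S^-\|^2=E\operatorname{tr}\mathsf H\le J+1$.

**Step 2: an exact identity.** Integration by parts gives $E[Y^\top S]=k$. Also $E[g^\top S]=J$. By symmetry among the rows,
$$J=k\{1-E[U_k\,z^\top S]\}.$$

Write $Y^-=y+\xi z$ with $y\perp z$, and condition on the *line* $(Z,y)$. Then $\xi$ is independent of $U_k$ and has a log-concave density $\varrho=e^{-\varphi}$. It satisfies
$$\varphi'(\xi)=z^\top S^-,\qquad\varphi''(\xi)=z^\top\mathsf Hz,\qquad z^\top S=s(\xi+U_k),$$
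with $s$ as in Lemma 2(a). That lemma yields
$$J=\frac kL\,E\,D_L(\varrho). \tag{5}$$

Since $2\bar\varrho=\int|\varrho'|$, we have $2E\bar\varrho=E|z^\top S^-|\le\sqrt{J+1}$. Markov's inequality, Lemma 2(b) and (5) now give
$$J\ge c\,\frac kL\min\{L,(J+1)^{-1/2}\}.$$
Hence $J\ge ck^{2/3}$.

**Step 3: concentration of the curvature.** Fix $\eta\in(0,1/4]$, and apply Lemma 1 to the parallelepiped in (3). Its Gaussian centroid is $S$. The variable $\iota$ is the difference of two variables distributed as $\mathcal I(Z)$, with side lengths $L$ and $L/\sqrt{1-\eta}$.

By Lemma 3 and Jensen's inequality, $E[\iota\mid Y,Z]-E\iota$ has $L^6$ norm $O(\sqrt k)$. The same is true of $\Delta$. Comparing the inequalities of Lemma 1 with their expectations gives
$$\big|\,\|S\|^2-J\,\big|\le2\eta J+e_\eta,\qquad\|e_\eta\|_{L^6}\le C_\eta\sqrt k .$$
Since $J\ge ck^{2/3}$, it follows that $P(|\|S\|^2/J-1|>\epsilon)=O(1/k)$ for each $\epsilon>0$.

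Three estimates transfer this to $z^\top\mathsf Hz$:

- By (4), $E\|S^--S\|^2\le1$.
- By (F5), $\|S^-\|^2-\operatorname{tr}\mathsf H$ is a conditional expectation of $\|g\|^2-k$, so its $L^6$ norm is $O(\sqrt k)$.
- We have $E(z^\top\mathsf Hz-\operatorname{tr}\mathsf H)^2=2E\|\mathsf H\|_F^2\le2(J+1)$.

As $J\le k$, we conclude that
$$P\big(|\varphi''(\xi)/J-1|>\epsilon\big)\le C_\epsilon/J. \tag{6}$$
The ratio $\varphi''(\xi)/J$ is nonnegative and its mean tends to one. It therefore converges to one in $L^1$.

**Step 4: solving for $J$.** Lemma 2(d) now shows that $\sqrt J\,D_L(\varrho)\to\kappa$ in probability.

Call a line bad if its conditional probability of $\{\varphi''(\xi)<J/2\}$ exceeds $1/2$. By (6), bad lines have probability $O(1/J)$. Since $D_L\le2L$, they contribute $O(J^{-1/2})$ to $E[\sqrt J\,D_L]$. On all other lines, $\sqrt J\,D_L\le C$ by Lemma 2(b) and (c).

Bounded convergence gives $E[\sqrt J\,D_L]\to\kappa$. By (5), $J^{3/2}\sim\kappa k/L$.

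**Step 5: the entropy.** Let $\sigma=1/L$ and $U^\circ=U/L$. The density of $Y$ given $Z$, evaluated at $Y$, equals $e^{-\mathcal I(Z)}/(L^k|\det Z|)$. Hence
$$H_L=E\,\mathcal H(U^\circ+\sigma Z^{-\top}g),$$
where entropies are conditional on $Z$.

By de Bruijn's identity, $dH_L/d\sigma=J_L/\sigma$. The quantity $J_L/\sigma^2$ is the Fisher information of $Z^\top U^\circ+\sigma g$, so it is nonincreasing in $\sigma$. Dominated convergence therefore gives, for fixed $\sigma_0\in(0,\sigma)$,
$$H_{1/\sigma}-H_{1/\sigma_0}\sim\tfrac32(\kappa k)^{2/3}\big(\sigma^{2/3}-\sigma_0^{2/3}\big).$$
We can let $\sigma_0\downarrow0$ once we know that $0\le H_{1/\sigma}\le C(\sigma k)^{2/3}$ with an absolute constant $C$.

To prove this bound, fix $t>0$. Split $\sigma Z^{-\top}g$ into independent Gaussian vectors $v_1+v_2$, with $\operatorname{Cov}v_1=\sigma^2(ZZ^\top+tI)^{-1}$. Write $\mathrm{MI}$ for mutual information. Data processing, subadditivity of entropy and Lemma 2(a) give
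$$
\begin{aligned}
\mathcal H(U^\circ+v_1+v_2)&\le\mathcal H(U^\circ+v_1)+\mathrm{MI}(v_2;v_1+v_2)\\
&\le\kappa\sigma\sqrt{k\operatorname{tr}(ZZ^\top+tI)^{-1}}+\frac12\int_0^t\operatorname{tr}(ZZ^\top+rI)^{-1}dr .
\end{aligned}
$$
By (F4), the expectation is at most $C\sigma k^{3/4}t^{-1/4}+C\sqrt{kt}$. Take $t=\sigma^{4/3}k^{1/3}$. ∎

### C.2 Proof of Proposition 4

Let $L=1/|\psi|$ and $U=(U_1,\dots,U_k)$. Let $\tilde Z$ have rows $-\operatorname{sign}(\psi)(z_i-z_p)^\top$, $i\le k$. Subtracting equation (2) at $z_0$ from the same equation at $z$ gives
$$
\mathcal C=Y-L\tilde Z^\top\mathcal K_M,\qquad Y=z_0+L\tilde Z^\top U,
$$
where $\mathcal K_M=\{v\in[0,1]^k:M-1\le\sum_iv_i\le M\}$.

We first work under $P_0$. Let $\mathcal C^+=Y-L\tilde Z^\top[0,1]^k$. Then $-\log\gamma(\mathcal C^+)$ has the law of $\mathcal I(\tilde Z)$ in Lemma 3.

The ratio $\gamma(\mathcal C)/\gamma(\mathcal C^+)$ is the conditional probability, given $(Y,\tilde Z)$, of the realized value of $M$. Since $M$ takes at most $p+1$ values, this ratio lies in $[e^{-t},1]$ except with probability at most $(p+1)e^{-t}$.

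Replacing $z_0$ by $z''/\sqrt{1-\eta}$ gives the same model with side length $L/\sqrt{1-\eta}$. Proposition 3 and Lemma 3 therefore yield, for large $p$,
$$P_0\big(|\mathcal I_\eta-\tfrac32(1-\eta)^{1/3}J_*|>\epsilon J_*\big)\le e^{-c_{\epsilon,\eta}\,p^{1/3}} .$$

Condition 3 says that $p^2/n=o(p^{1/3})$. By Lemma 4, the same event has actual probability $o(1)$ on $\{\|\beta_B\|\le A_0\sqrt{p/n}\}$. Now let $A_0\to\infty$ and use Proposition 2. ∎

## Appendix D. Proofs of Technical Lemmas

### D.1 Proof of Lemma 1

As a function of $z'$, $\iota$ is concave by (F1). Given $z\in\mathcal C$, the vector $z'$ has density $e^\iota$ relative to $N(0,\eta I)$. Differentiation gives
$$\nabla\iota=\frac{E_{\mathcal C}[z''\mid z']}{1-\eta},\qquad0\preceq-\nabla^2\iota=\frac{I}{1-\eta}-\frac{\operatorname{Cov}_{\mathcal C}(z''\mid z')}{(1-\eta)^2}\preceq\frac I{1-\eta}.$$

Given $z$, the vector $z''$ has law $N((1-\eta)z,\eta(1-\eta)I)$. With $F=E_{\mathcal C}\|\nabla\iota\|^2$, it follows that
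$$E_{\mathcal C}z'=\eta m,\qquad E_{\mathcal C}\nabla\iota=m,\qquad E_{\mathcal C}\operatorname{tr}(-\nabla^2\iota)=F-\Delta .$$

Apply the variance inequality in (F1) to each coordinate of $\nabla\iota$:
$$F-\|m\|^2\le\eta E_{\mathcal C}\|\nabla^2\iota\|_F^2\le\frac\eta{1-\eta}(F-\Delta).$$
For $\eta\le1/4$, this implies $F\le\bar J$. The bounds on $E_{\mathcal C}\iota$ now follow from (F2), and the variance bound from (F1). ∎

### D.2 Proof of Lemma 2

Let $F$ be the distribution function of $\xi$.

**(a)** The density of $\xi+U$ is $\{F(t)-F(t-L)\}/L$. Integration by parts gives $E[(\xi+U)s(\xi+U)]=1$. Also,
$$E[\xi s(\xi+U)]=\frac1L\int\{\varrho(t-L)-\varrho(t)\}\,E[\xi\mid t-L<\xi<t]\,dt=\frac{D_L(\varrho)}L .$$

The width $D_L$ is nondecreasing in $L$. For the law $N(0,\sigma^2)$, its limit is
$$\sigma\int\phi\Big(\frac\phi{1-\Phi}+\frac\phi\Phi\Big)=\kappa\sigma .$$
So for $L=1$, de Bruijn's identity gives $\partial_\sigma\mathcal H(U+\xi)\le\kappa$. Finally, $\mathcal H(U+\xi)$ is at most the Shannon entropy of $\lfloor U+\xi\rfloor$, which tends to zero as $\sigma\downarrow0$.

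**(b)** The integrand in $D_L$ is $\varrho(m_++m_-)$, where
$$m_\pm(t)=E\big[\,|\xi-t|\ \big|\ 0<\pm(\xi-t)<L\big].$$
By reflection, it suffices to treat $m_+$. Log-concavity makes $\varrho\circ F^{-1}$ concave, so $\varrho\ge\bar\varrho\min(F,1-F)$.

For the upper bound, note that $m_+\le L$. Dropping the truncation at $L$ also gives
$$\int\varrho\,m_+\le-\int(1-F)\log(1-F)\,dt\le\frac1{\bar\varrho}\int_0^1\frac{-v\log v}{\min(v,1-v)}\,dv\le\frac C{\bar\varrho}.$$

For the lower bound, suppose $F(t)\in[1/4,1/2]$ and put $r=\min\{L,1/(4\bar\varrho)\}$. Then $\varrho\ge\bar\varrho/4$ on $[t,t+r]$. The conditional density on $(t,t+L)$ is therefore at most $4/r$, so $m_+(t)\ge r/8$.

**(c)** Let $T$ be the interval between the $1/8$ and $7/8$ quantiles. Convexity gives $-\varrho/F\le\varphi'\le\varrho/(1-F)$, so $\int_T\varphi''\le16\bar\varrho$. The set $T\cap\{\varphi''\ge J\}$ has probability at least $1/4$, and hence length at least $1/(4\bar\varrho)$. Thus $J\le64\bar\varrho^2$.

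**(d)** Translate the mode to zero, and rescale so that $J=1$ and $L\to\infty$. Since $\varrho$ is monotone on each side of zero,
$$|\varrho'(t)+t\varrho(t)|=\varrho(t)\Big|\int_0^t(\varphi''-1)\Big|\le E|\varphi''(\xi)-1|\to0 .$$
By (c), $\varrho(0)\ge c$. Hence $\varrho(t)/\varrho(0)\to e^{-t^2/2}$ locally uniformly. Log-concavity then gives $\varrho(t)/\varrho(0)\le Ce^{-|t|}$ eventually, so $\varrho\to\phi$.

It follows that $m_++m_-\to\phi/\{\Phi(1-\Phi)\}$ pointwise. A log-concave law has nonincreasing mean residual life, so $m_\pm(t)\le C+|t|$. Dominated convergence finishes the proof. ∎

### D.3 Proof of Lemma 3

For an invertible matrix $A$, let $Y=A^\top U+g$ have density $e^{-V_A}$ and entropy $\mathcal H_A$. Then
$$\mathcal I(A)=\{V_A(Y)-\mathcal H_A\}+\mathcal H_A-\log|\det A|-k\log L. \tag{7}$$
Take $A=Z$. The term in braces has the required tails by (F3).

For the second term, recall that $E\nabla V_A(Y)=0$ and $E\|\nabla V_A(Y)\|^2\le k$. By (F5), the derivative of $\mathcal H_A$ in a direction $A'$ has absolute value
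$$\big|E[(U-EU)^\top A'\,\nabla V_A(Y)]\big|\le L\sqrt k\,\|A'\|_F .$$
Gaussian concentration therefore applies to $\mathcal H_Z$ at scale $\sqrt k$.

For the third term, $\log|\det Z|$ has the law of $\sum_{j\le k}\log\chi_j$ with independent chi variables. The centered summands are uniformly sub-exponential, so Bernstein's inequality applies. This proves the first claim.

Now take $A=\tilde Z$, and let $\zeta$ be the subtracted vector. The vectors $Z^\top U+g$ and $\tilde Z^\top U+g$ have the same projection on $\zeta^\perp$. For each, the conditional entropy of the remaining coordinate lies between $\frac12\log(2\pi e)$ and
$$\tfrac12\log\big\{2\pi e\,(1+L^2\|Z\|_F^2+L^2\|\tilde Z\|_F^2)\big\}.$$
So $|\mathcal H_{\tilde Z}-\mathcal H_Z|\le C\log k$, except with probability $e^{-ck}$.

Finally, the columns of $\tilde Z$ are independent with covariance $I+\mathbf 1\mathbf 1^\top$. Hence $|\det\tilde Z|$ has the law of $\sqrt p\,|\det Z|$. Substituting in (7) proves the second claim. ∎

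### D.4 Proof of Lemma 4

Put $N=n-p$, $r=A_0\sqrt{p/n}$ and $\delta=p^2/n+\log p$.

**The exact density.** Fix $B$. Given $X_B$, the vector $\beta_B$ has density $|\det X_B|\prod_{i\le p}f(x_i^\top\beta)$. Given also $\beta_B=\beta$, the vector $W_B$ is a sum of $N$ i.i.d. terms. It has a density $q_\beta$ relative to counting measure on $N\tau+\mathbb Z$ times Lebesgue measure on $\mathbb R^k$.

The event $z_0\in\mathcal C_B$ means that $W_B$ equals
$$y=-\psi x_0-\sum_{i\le p}(\tau-U_i)x_i .$$
Up to null sets, $(U_1,\dots,U_k)\mapsto y$ is a bijection from $[0,1]^k$ onto the admissible values of $W_B$. Its Jacobian is $|\det X_B|$.

Therefore, given $z_0\in\mathcal C_B$ and $\beta_B=\beta$, the variables in the lemma have density $\Omega/E_0\Omega$ relative to $P_0$, where
$$\Omega=\det(X_B)^2\,q_\beta(y)\prod_{i\le p}f(x_i^\top\beta).$$
By Cauchy–Schwarz, it suffices to show $(E_0\Omega^2)^{1/2}\le e^{C\delta}E_0\Omega$ uniformly for $\|\beta\|\le r$.

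**The factor $q_\beta$.** Let $\theta$ be the unit vector along the last $k$ coordinates of $\beta$. Split $y$ into its first coordinate $y_1$, its $\theta$-coordinate $y_2$, and the remainder $y^\perp$. Write $\hat y=(y_1,y_2)$.

The coefficients $\psi_i\in\{\tau,\tau-1\}$ in $W_B$ are independent of the feature components orthogonal to $\theta$. They satisfy $\psi_i^2=\tau(1-\tau)+(2\tau-1)\psi_i$. Hence
$$q_\beta(y)=Q(\hat y)\,(2\pi v)^{-(k-1)/2}e^{-\|y^\perp\|^2/(2v)},\qquad v=N\tau(1-\tau)+(2\tau-1)y_1 .$$
Here $Q$ is the density of a sum of $N$ copies of $\omega=\psi_i\,(1,\theta^\top z_i)$. Since $|y_1|\le p+1$, the power of $v$ is constant up to a factor $e^{O(p^2/n)}$.

Let $\bar y=(p(\frac12-\tau),0)$. We have $E\omega=O(r)$. The log moment generating function of $\omega$ has a uniformly positive definite Hessian near zero. So there is an exponential tilt $\lambda=O(r)$ under which $\omega$ has mean $\bar y/N$. If $Q^\lambda$ is the tilted density of the sum, then $Q(\hat y)\propto e^{-\lambda^\top\hat y}Q^\lambda(\hat y)$.

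The local limit theorem gives
$$Q^\lambda\le C/N\ \text{ everywhere},\qquad Q^\lambda(\hat y)\ge c/N\ \text{ when }\|\hat y-\bar y\|\le\sqrt N .$$
These bounds are uniform in $\beta$. Indeed, the tilted laws of $\omega$ have a common Gaussian envelope and converge in total variation to the law at $\beta=\lambda=0$. Their characteristic functions on $[-\pi,\pi]\times\mathbb R$ are therefore bounded in $L^2$, and have modulus uniformly below one off any neighborhood of zero. The usual Fourier inversion proof thus applies uniformly.

**Moment bounds.** Define
$$\Omega_1=\frac{\det(X_B)^2}{p\,k!},\qquad\Omega_2=\prod_{i\le p}\frac{f(x_i^\top\beta)}{E_0f(x_i^\top\beta)},\qquad\Omega_3=e^{-\lambda^\top(\hat y-\bar y)} .$$
After multiplying $\Omega$ by a nonrandom constant, we have $\Omega\le e^{C\delta}\Omega_1\Omega_2\Omega_3$. The reverse bound $\Omega\ge e^{-C\delta}\Omega_1\Omega_2\Omega_3$ holds when $\|\hat y-\bar y\|\le\sqrt N$ and $\|y^\perp\|^2\le Cp^2$.

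Under $P_0$, the vector $\hat y-\bar y$ is sub-Gaussian at scale $\sqrt p$, and $E_0\|y^\perp\|^2\le p(p+1)$. So the reverse bound holds with probability at least $0.9$.

Each $\Omega_j$ has $L^6(P_0)$ norm at most $e^{C\delta}$, and exceeds $e^{-C\delta}$ with probability at least $0.9$:

- The factor $\Omega_1$ has the law of $\prod_{j\le k}\chi_j^2/j$. Its sixth moment is at most $\prod_je^{30/j}$. Its logarithm has mean and variance $O(\log p)$.
- The factor $\Omega_2$ equals $\prod_i(1+e_i)$, with independent centered $e_i$ satisfying $|e_i|\le Cr(1+|\theta^\top z_i|)$. Hence $E_0\Omega_2^6\le e^{Cpr^2}$. With probability tending to one, $\max_i|e_i|\le1/2$, and then $\log\Omega_2\ge\sum_i(e_i-e_i^2)$. This sum is $O_P(r\sqrt p+pr^2)$.
- For $\Omega_3$, both claims follow from $\|\lambda\|=O(r)$ and the sub-Gaussian bound on $\hat y-\bar y$.

Hölder's inequality now gives $(E_0\Omega^2)^{1/2}\le e^{C\delta}$. The four lower-bound events hold together with probability at least $0.6$, so $E_0\Omega\ge e^{-C\delta}$. ∎
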